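# Identifying direct connectivity from seizure onsets in cortical network models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Seizure onset times are used to estimate the connections between cortical columns. It has not been known whether they determine these connections, particularly when most of the network is unrecorded. We answer this question for amplitude–phase models of coupled columns, observed through their onset times and onset phases. We assume a smooth drift with summable inputs, moment bounds, and a separate source of white noise on each recorded column. The unrecorded network may be nonlinear, recurrent and of any size.

We prove that the density of the lag $u$ between two onsets is continuously differentiable apart from one term, proportional to $u\log(1/|u|)$. Its relative coefficient is $2/\pi$ times the net direct dynamic connectivity between the two columns, averaged over their phase lag. Relays and common inputs cannot produce this term.

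If the synaptic transfer function is known and non-degenerate, onset lags and phase lags at one or two thresholds therefore determine both directed gains, normalized by the noise levels. An explicit estimator recovers all gains between $N$ recorded columns from $n$ independent seizures with error $O((\log N/n)^{1/2-\epsilon})$, for every $\epsilon>0$. The constant does not depend on the size of the network, and no exponent above $1/2$ is possible. The only degenerate analytic transfer functions are linear with real or imaginary slope. For these, hidden variables prevent identification even from continuous recordings. Finally, if every column of a neural mass network is recorded from rest, then under explicit non-degeneracy conditions onset data determine the effect of every virtual lesion.

**Author Summary**

When a seizure reaches one brain region shortly after another, the first region may be driving the second. Both may also be following a third region that has no electrode. We show that, in a mathematical model of the cortex, these situations can be told apart. A direct connection leaves a distinctive mark on the statistics of nearly simultaneous onsets. With enough seizures, and knowledge of the synaptic response, this mark gives the sign and strength of the connection in each direction. The rest of the brain does not have to be modelled.

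## Introduction

Many models of epilepsy describe the cortex as a network of noisy oscillators, each with a quiescent state and a high amplitude state [1–3]. A seizure begins at a node when its amplitude crosses a threshold. Network models are fitted to the observed onset times [1,4] and are used to predict the outcome of surgery [4,5].

Cooray, Rosch and Friston [1] derived such a model from coupled neural masses. They observed that the influence of one column on another is the product of a static gain and a function of the phase lag, which led them to the notion of dynamic connectivity. They proposed to estimate the static gains from onset times and phase lags. Their inversion used a simplified network that was fully recorded and had no recurrent connections. On simulated data it moved the estimates towards the true values, and they named identifiability as a remaining issue. In patients the difficulty is greater, since electrodes sample a small part of a recurrent network.

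Several lines of work address related problems. Networks can be reconstructed from event times by local linearization [6] or with likelihood models of cascades [7]. For Hawkes processes, an observation time of order $\log N$ is necessary and sufficient when the network is sparse, weakly excitatory and fully observed [8], and latent subprocesses have also been treated [9]. In these point process models the observed events themselves transmit the interaction. Cortical columns interact continuously, through states that the onset data do not record.

The idea that direct connections produce the fastest features of a cross-correlogram is long established for spiking neurons [10,11]. The closest recent work is that of Wakhloo and Mizera [12]. They recover effective monosynaptic connections from high-frequency correlations without observing the whole network, using a diagrammatic expansion for large, stationary, asynchronous networks. For continuously observed linear diffusions, the relation between time asymmetry and non-reciprocal drift is classical [13]. Less is known about threshold crossings. The joint law of two first passage times is described by integral equations, with closed forms for Brownian motion [14]. Even in one dimension, a single exit time distribution does not determine the drift [15].

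In this work we derive an exact formula for the leading singularity of the onset lag distribution. It does not require weak coupling, weak noise, stationarity or a large network limit. We use it to solve the inverse problem of [1] for signed and recurrent connections, in the presence of an unrecorded network satisfying the conditions of section M2. To our knowledge, both the formula and the resulting guarantees for first passage data are new. The proof uses the classical ideas of boundary layer expansion, asymptotics at a corner [16] and Richardson extrapolation. We develop them through Itô's formula, so that no estimate depends on the dimension of the network.

# Methods

## M1. Summary of previous results

In [1], a column is represented by a complex variable $z=Re^{i\varphi}$. It acts on its targets through a potential-to-current kernel $S$ and a current-to-current kernel $P$. We absorb the frequency and the perturbative constants into these kernels. Averaging over one oscillation gives the transfer function

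$$F(Re^{i\varphi})=A(R)e^{i\varphi},\qquad A=A_P+iA_S,$$

$$A_P(R)=\frac1{2\pi}\int_0^{2\pi}P(R\sin\psi)\sin\psi\,d\psi,\qquad A_S(R)=\frac1{2\pi}\int_0^{2\pi}S(R\cos\psi)\cos\psi\,d\psi .$$

With isotropic noise added, and up to the sign convention for phase, the first order equations of section R1 of [1] become

$$dz_i=\sum_j h_{ij}F(z_j)\,dt+\sigma_i\,dB_i. \tag{M1.1}$$

Here $h_{ij}\in\mathbb R$ is the gain from column $j$ to column $i$, and $h_{ii}$ is the intrinsic gain. The $B_i$ are independent standard planar Brownian motions. In Eq. M1.1 we take $S$ and $P$ to be smooth and bounded, with bounded derivatives of all orders. The same is then true of $F$, which is a rotational average of $i[S(\operatorname{Re}z)+P(\operatorname{Im}z)]$. We keep the smooth coupling, which [1] replaces by a step function for the purpose of inversion.

## M2. Two recorded columns in an unrecorded network

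We select two columns and collect all other variables in a vector $\xi$ of arbitrary finite dimension:

$$
\begin{aligned}
dz_1&=[h_{12}F(z_2)+e_1(z_1,\xi)]\,dt+\sigma_1dB_1,\\
dz_2&=[h_{21}F(z_1)+e_2(z_2,\xi)]\,dt+\sigma_2dB_2,\\
d\xi&=e_0(z_1,z_2,\xi)\,dt+\Sigma_0\,dB_0 .
\end{aligned}\tag{M2.1}
$$

Here $F(Re^{i\varphi})=A(R)e^{i\varphi}$ is any smooth transfer function. The functions $e_0,e_1,e_2$ are smooth and unknown. They include the intrinsic dynamics, relays, common inputs and slow variables. The matrix $\Sigma_0$ is constant and diagonal, and may have zero entries. The Brownian motions and the initial state are independent.

We write the system as $dX=b(X)dt+\Sigma\,dB$ and assume that it does not explode. The drift of $z_k$ is denoted by $b_k$, and the real components of $b$ by $b^q$. For thresholds $\theta_1,\theta_2$, the onset times, onset lag and onset phase lag are

$$T_k=\inf\{t:|z_k(t)|=\theta_k\},\qquad D=T_2-T_1,\qquad \Delta=\varphi_1(T_1)-\varphi_2(T_2).$$

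Except in section R5, the pair $(D,\Delta)$ is all that is observed of a seizure at these thresholds.

For a smooth function $c$ of the state and an integer $p\ge1$, put

$$\|c\|_p=\sum_{l=0}^p\ \sum_{q_1,\dots,q_l}\ \sup_{t\ge0}\|\partial_{q_1}\cdots\partial_{q_l}c(X_t)\|_{L^p}.$$

We call the network **regular**, with constants $K\ge1$ and $K_1,K_2,\dots$, if the following hold for $k=1,2$ and all $p$.

* **H1.** Every component satisfies $\|b^q\|_p\le K_p$, and the entries of $\Sigma$ lie in $[0,K]$.
* **H2.** We have $\sigma_k,\theta_k\in[1/K,K]$, $|z_k(0)|\le\theta_k-1/K$ and $\mathbb ET_k^p\le K_p$.
* **H3.** For all $t$, $\mathbb E\exp(K^{-2}|b_k(X_t)|^2\,1_{t<T_k})\le2$.

The network of Eq. M1.1, started a fixed distance below threshold, is regular. Its constants depend on $h$ only through $\max_i\sum_j|h_{ij}|$, and do not depend on the number of columns. H1 and H3 are immediate. For H2, a bounded drift lets a column leave its disc in each unit of time with probability bounded below, so $T_k$ has a geometric tail.

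Constants $C$ and $O(\cdot)$ may depend on the regularity constants and on fixed test functions and exponents. They never depend on the dimension of $\xi$. We write $O(r^{a-})$ for a quantity that is $O(r^{a-\epsilon})$ on $0<r\le1$ for every $\epsilon>0$.

# Results

We first determine the singularity of the onset lag distribution (section R1) and show how to estimate its coefficient (section R2). We then recover the static gains (section R3) and identify the transfer functions for which this is impossible (section R4). Section R5 treats virtual lesions. The longer derivations are given in the Appendix.

## R1. The onset lag between 2 cortical columns

Define the normalized gains $\tilde h_{ij}=h_{ij}\sigma_j/\sigma_i$. They equal $h_{ij}$ when the noise levels agree, and they always have the same signs and zeros. Put

$$Z=\tilde h_{21}A'(\theta_1)-\tilde h_{12}\overline{A'(\theta_2)},\qquad \kappa(\Delta)=\operatorname{Re}(Ze^{i\Delta}). \tag{R1.1}$$

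In units of the noise, $\kappa$ is the sensitivity of the radial drift of column 2 to the amplitude of column 1, minus the reverse sensitivity. We call it the **net dynamic connectivity**. For a common threshold $\theta$,

$$\kappa(\Delta)=(\tilde h_{21}-\tilde h_{12})A_P'(\theta)\cos\Delta-(\tilde h_{21}+\tilde h_{12})A_S'(\theta)\sin\Delta .$$

We also write $\mathbf e(\Delta)=(\cos\Delta,-\sin\Delta)^T$. Then $\kappa=\mathbf e\cdot Z$, with $Z$ regarded as a vector in $\mathbb R^2$.

**Theorem 1.** *Let the network be regular. For every trigonometric polynomial $\chi$, the measure $\mathbb E[\chi(\Delta);D\in du]$ has a continuous density $f_\chi$, and*

$$f_\chi(u)-\frac2\pi\,f_{\chi\kappa}(0)\;u\log\frac1{|u|} \tag{R1.2}$$

*is locally of class $C^{1,\alpha}$ on $\mathbb R$ for every $\alpha<1/2$. The $2\times2$ matrix $M=f_{\mathbf e\mathbf e^T}(0)$ has eigenvalues in $[1/C,C]$.*

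Taking $\chi=1$ gives a statement about onset times alone. The lag density $f$ satisfies $f(0)=\operatorname{tr}M>0$ and

$$f(u)=f(0)\Big[1+\frac2\pi\,\bar\kappa\;u\log\frac1{|u|}\Big]+\text{const}\cdot u+O(|u|^{1+\alpha}),$$

where $\bar\kappa=f_\kappa(0)/f(0)$ is the mean of $\kappa$ at simultaneous onsets. Thus $f$ has a vertical tangent at zero exactly when $\bar\kappa\ne0$. Without a direct connection, $f$ is continuously differentiable, however strong the indirect interactions are.

*Proof.* Let $L(u)=\frac2\pi u\log(1/|u|)$. By a wavelet we mean a function $\phi(u)=\int\hat\phi(\omega)e^{i\omega u}d\omega$ with $\hat\phi\in C_c^\infty(\mathbb R\setminus\{0\})$. Appendices S1–S3 construct a linear functional $\nu$, with $|\nu(\chi)|\le C$, such that

$$\mathbb E\Big[\chi(\Delta)\,\phi\Big(\frac{D-u}{r^2}\Big)\Big]=\nu(\chi\kappa)\int\phi\Big(\frac{v-u}{r^2}\Big)L(v)\,dv+O(r^{5-}) \tag{R1.3}$$

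for every wavelet, uniformly in $u\in\mathbb R$, and

$$\mathbb E\big[\chi(\Delta)e^{-|D|/r^2}\big]=2r^2\nu(\chi)+O(r^{3-}). \tag{R1.4}$$

We use the Littlewood–Paley characterization of Hölder spaces [17, Ch. VI, §5.3]. Let $1<s<2$, and let $g$ be a tempered distribution with $\|g*\delta^{-1}\phi(\cdot/\delta)\|_\infty=O(\delta^s)$ for every wavelet and $0<\delta\le1$. Then $g$ is the sum of a smooth function and a $C^{1,s-1}$ function.

By Eq. R1.3 with $\delta=r^2$, this applies to $g=\mathbb E[\chi;D\in\cdot\,]-\nu(\chi\kappa)L$ for every $s<3/2$. In particular $f_\chi$ exists and is continuous. Eq. R1.4 then gives $f_\chi(0)=\nu(\chi)$ for all $\chi$. This proves the claim about Eq. R1.2 and the upper bound on $M$. The lower bound is proved in Appendix S4. ∎

## R2. Estimating dynamic connectivity

The logarithm in Eq. R1.2 is only slightly larger than the linear term, which depends on the unrecorded network. A wavelet removes the linear term exactly. A combination of wavelets at several scales also removes the higher terms.

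Fix a real wavelet $\phi$ with $\int\phi L=1$, and an integer $m\ge1$. Appendix S2 constructs finitely many real numbers $\pi_l$, depending only on $m$. Put

$$\phi_m(u)=\sum_l\pi_l\,\phi(4^lu),\qquad \psi_m(u)=\frac12\sum_l\pi_l\,4^{-l}e^{-4^l|u|}.$$

Appendix S3 shows that, for $0<\delta\le1$,

$$
\begin{aligned}
\delta^{-2}\,\mathbb E[\chi(\Delta)\phi_m(D/\delta)]&=f_{\chi\kappa}(0)+O(\delta^m),\\
\delta^{-1}\,\mathbb E[\chi(\Delta)\psi_m(D/\delta)]&=f_\chi(0)+O(\delta^m).
\end{aligned}\tag{R2.1}
$$

Given independent, identically distributed seizures $(D_a,\Delta_a)$, $a=1,\dots,n$, define

$$\hat v=\frac1{n\delta^2}\sum_a\mathbf e(\Delta_a)\,\phi_m(D_a/\delta),\qquad \hat M=\frac1{n\delta}\sum_a\mathbf e(\Delta_a)\mathbf e(\Delta_a)^T\psi_m(D_a/\delta).$$

The estimator is $\hat Z=\hat M^{-1}\hat v$, or $0$ if $\hat M$ is singular.

**Theorem 2.** *Let the network be regular, let $x\ge1$, and take $\delta=(x/n)^{1/(2m+3)}$. If $n\ge Cx$, then with probability at least $1-10e^{-x}$,*

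$$|\hat Z-Z|\le C\,(x/n)^{m/(2m+3)}.$$

*Proof.* By Eq. R2.1, $\mathbb E\hat v=MZ+O(\delta^m)$ and $\mathbb E\hat M=M+O(\delta^m)$.

Eq. R1.4 with $\chi=1$ gives $\mathbb P(|D|\le s)\le Cs$ for all $s>0$. Since $\phi_m$ and $\psi_m$ decay rapidly, $\mathbb E\phi_m(D/\delta)^2$ and $\mathbb E\psi_m(D/\delta)^2$ are $O(\delta)$. Each of the five distinct entries of $\hat v$ and $\hat M$ is therefore an average of variables bounded by $C\delta^{-2}$, with variance at most $C\delta^{-3}$.

By Bernstein's inequality, with probability at least $1-10e^{-x}$, all five differ from their means by at most

$$C\Big(\sqrt{\frac{x}{n\delta^3}}+\frac{x}{n\delta^2}\Big)\le C\delta^m .$$

Finally, $\|M^{-1}\|\le C$ by Theorem 1, and $|MZ|=|\nu(\mathbf e\kappa)|\le C$ by Eq. S3.4. For small $\delta$ it follows that $|\hat Z-Z|\le C\delta^m$. ∎

## R3. Inverse modelling of the static connectivity

We now take $A$ to be known. The same thresholds are applied to each pair of recorded columns.

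**Theorem 3.** *Suppose that one of the following holds.*

* *(a) Onsets are recorded at one pair of thresholds, and $A'(\theta_1)A'(\theta_2)$ is not real.*
* *(b) Onsets are recorded at the two pairs $(\theta,\theta)$ and $(\theta',\theta)$, and $0\ne A'(\theta)\ne A'(\theta')$.*

*In any network that is regular for the thresholds used, the laws of $(D,\Delta)$ determine $\tilde h_{12}$ and $\tilde h_{21}$.*

*Suppose further that $N\ge2$ columns are recorded, and that the network is regular for every pair of them with the same constants. For every $\epsilon>0$ and $\beta\in(0,1)$ there are explicit estimators $\hat h_{ij}$, based on $n\ge C\log(N/\beta)$ independent seizures, such that with probability at least $1-\beta$,*

$$\max_{i\ne j}|\hat h_{ij}-\tilde h_{ij}|\le C\Big(\frac{\log(N/\beta)}{n}\Big)^{1/2-\epsilon}. \tag{R3.1}$$

*The constant depends only on $\epsilon$, the regularity constants and the values of $A'$ at the thresholds.*

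*Proof.* By Theorem 1, the law of $(D,\Delta)$ determines $M$ and $MZ$, and hence $Z$. In case (a), Eq. R1.1 gives

$$\tilde h_{21}=\frac{\operatorname{Im}[ZA'(\theta_2)]}{\operatorname{Im}[A'(\theta_1)A'(\theta_2)]}.$$

In case (b), it gives

$$\tilde h_{21}=\frac{Z(\theta,\theta)-Z(\theta',\theta)}{A'(\theta)-A'(\theta')}.$$

In both cases Eq. R1.1 then yields $\tilde h_{12}$. These formulas are real-linear in $Z$. We apply them to $\hat Z$ and take real parts. Eq. R3.1 follows from Theorem 2 with $m$ large and $x=\log(10N^2/\beta)$, together with a union bound. ∎

For a common threshold, condition (a) reads $A_P'(\theta)A_S'(\theta)\ne0$. The two types of synaptic coupling in [1] then have complementary roles. Current-to-current coupling reveals the difference of the two gains, and potential-to-current coupling reveals their sum.

No exponent above $1/2$ is possible in Eq. R3.1. To see this, change $h_{21}$ by $s$ in a two-column network of the form M1.1. By Girsanov's theorem, the relative entropy between the laws of the paths up to $T_1\vee T_2$ is at most $Cs^2$. Pinsker's inequality shows that $n$ seizures cannot reliably distinguish the two networks when $s$ is a small multiple of $n^{-1/2}$. This remains true if the whole paths up to that time are recorded.

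## R4. The exceptional transfer functions

Suppose that $A$ is real analytic and that the thresholds may be chosen from an interval. If (b) fails for every choice, then $A'$ is constant. Since $A(0)=0$, this means $A(R)=aR$. If (a) also fails, then $a$ is real or imaginary. For $a=0$ the gains have no effect. In the remaining cases no method can recover them.

**Theorem 4.** *Let $A(R)=aR$ with $\bar a=\pm a\ne0$. For every regular network and every real $s$, there is a regular network with at most one additional planar hidden variable and normalized gains $(\tilde h_{12}-s,\ \tilde h_{21}\mp s)$, in which the process $(z_1,z_2)$ has the same law.*

*Proof.* The construction is an innovations representation, in the spirit of [18]. Dividing $z_k$ by $\sigma_k$, we may assume $\sigma_k=1$. We may also assume $s\ne0$.

Write $c=sa=|c|e^{i\gamma}$, $z=(z_1,z_2)$, $b_z=(b_1,b_2)$ and $B_z=(B_1,B_2)$. Let $Vz=z_1+e^{i\gamma}z_2$. As a real matrix, $V$ satisfies $VV^T=2I$. Keep the equation for $\xi$, take a new planar Brownian motion $W$, and consider

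$$dz=\big[b_z(X)+|c|V^T(\zeta-Vz)\big]dt+dB_z,\qquad d\zeta=Vb_z(X)\,dt+\sqrt2\,dW .$$

The direct terms have changed by $-cz_2$ in column 1 and by $-\bar cz_1$ in column 2, as required.

The difference $\eta=\zeta-Vz$ satisfies

$$d\eta=-2|c|\eta\,dt-V\,dB_z+\sqrt2\,dW .$$

We start it independently in its stationary law, which is centred Gaussian with covariance $|c|^{-1}I$. Put $\tilde B_t=B_z(t)+|c|\int_0^tV^T\eta$. The matrix $Q(t)=\mathbb E[\eta_t\tilde B_t^T]$ satisfies $Q'=-2|c|Q+V-V$ and $Q(0)=0$, so it vanishes. Hence $\mathbb E[\eta_t\tilde B_{t'}^T]=e^{-2|c|(t-t')}Q(t')=0$ for $t'\le t$.

It follows that $\mathbb E[\tilde B_t\tilde B_{t'}^T]=t'I$. Being centred and Gaussian, $\tilde B$ is a Brownian motion, and it is independent of $B_0$ and $X_0$. Since $dz=b_z(X)dt+d\tilde B$, the process $X$ has its original law. Conditions H1–H3 persist, because the added drift is linear in the stationary Gaussian process $\eta$. ∎

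The additional variable is a general hidden state and need not be a cortical column. The theorem concerns linear coupling, which includes the diffusive coupling of [2,3]. A bounded, non-zero, analytic transfer function is never exceptional.

## R5. Virtual lesions

A virtual lesion sets chosen gains to zero. Its effect depends on the intrinsic gains and noise levels as well as on the extrinsic gains. These can also be identified if the onset times are measured from a known resting state.

**Theorem 5.** *Consider the network M1.1 with known $A$, started at $z=0$, with every column recorded at threshold $\theta$. Suppose that $A_P'(\theta)A_S'(\theta)\neq0$ and $\int_0^\theta A_P\ne0$. Then the joint law of the onset times and onset phases determines every $\sigma_i$ and every $h_{ij}$, including the diagonal. It therefore determines the law of the activity after any virtual lesion.*

*Proof.* Let $I_0$ be the modified Bessel function. Appendix S5 shows that

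$$\lim_{\lambda\to\infty}I_0(\lambda\theta/\sigma_i)\;\mathbb Ee^{-\lambda^2T_i/2}=\exp\Big(\frac{h_{ii}}{\sigma_i^2}\int_0^\theta A_P(R)\,dR\Big). \tag{R5.1}$$

Since $\log I_0(s)\sim s$, the exponential decay rate of the expectation gives $\sigma_i$. The limit then gives $h_{ii}$. Theorem 3(a) gives the remaining gains. ∎

## Discussion

We have shown that onset times and phases determine the direct connections between recorded columns, under the conditions of Theorem 3. The feedforward structure, priors and complete coverage used in the inversion of [1] are not needed for this. The dynamic connectivity proposed there also acquires an exact observable counterpart, as the coefficient of the logarithm in Eq. R1.2.

The mechanism is a separation of time scales. Just before onset, the amplitude of a column is dominated by its own noise. A directly connected column responds to these fluctuations at once, whereas a relay must integrate them first. The unrecorded network affects how often two onsets nearly coincide, and at which phase lags. Both effects are contained in the observable matrix $M$, and can be divided out.

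The assumptions matter. We have worked with the averaged equations, instantaneous coupling and exactly measured onsets. Shared input is allowed through the drift, but white noise shared by the two recorded columns is excluded. The constants can be large, particularly when the noise is weak, when relays are fast, or when near-simultaneous onsets are rare. We therefore make no claim that the few seizures of a typical clinical recording are sufficient, and the estimator has not been tested on data. Theorem 5 requires a fully recorded network and gives no rate. Conduction delays, measurement error and correlated noise are the next questions for this approach.

# S. Appendix

## S1. Time spent near both thresholds

Let $\mathcal L$ be the generator of $X$, and put $\Gamma(c,c')=\sum_q\Sigma_{qq}^2\,\partial_qc\,\partial_qc'$. Call a smooth function $c$ *admissible* if every $\|c\|_p$ is bounded by a constant, in the sense of section M2. The Leibniz rule and Hölder's inequality give

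$$\|cc'\|_p\le C_p\|c\|_{2p}\|c'\|_{2p},\qquad \sum_q\|\partial_qc\|_p\le\|c\|_{p+1}.$$

By H1, admissible functions are therefore closed under products, $\mathcal L$ and $\Gamma$.

Put $d=1/(4K^2)$. Fix a smooth nondecreasing function $\varrho$ that is the identity on $[-2d,2d]$ and is constant on each side of $[-3d,3d]$. The functions

$$Y_k=\varrho\big((\theta_k-|z_k|)/\sigma_k\big)$$

are admissible. Along the path, $Y_k$ starts at or above $2d$ and first vanishes at $T_k$. We have $\Gamma(Y_1,Y_2)=0$ everywhere, and $\Gamma(Y_k,Y_k)=1$ where $|Y_k|<2d$.

Let $\mathcal A_k$ be the set of admissible functions supported in $\{|Y_k|\le d\}$, and let $\mathcal A_{12}=\mathcal A_1\cap\mathcal A_2$. All these functions vanish at $X_0$. The three classes are preserved by $\mathcal L$ and by the operators

$$\nabla_kc=\Gamma(Y_k,c),\qquad \mathcal B_kc=c\,\mathcal LY_k+\nabla_kc .$$

For $c\in\mathcal A_k$ and smooth $g$,

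$$\mathcal L[g(Y_k)c]=\tfrac12g''(Y_k)\,c+g'(Y_k)\,\mathcal B_kc+g(Y_k)\,\mathcal Lc. \tag{S1.1}$$

Let $\mathsf m$ be the finite measure $1_{t<T_1\vee T_2}\,dt\,d\mathbb P$. For admissible $c$, H2 and the Cauchy–Schwarz inequality give

$$\int|c(X_t)|^p\,d\mathsf m\le\|c\|_{2p}^p\int_0^\infty\mathbb P(T_1\vee T_2>t)^{1/2}dt\le C .$$

This also shows that the stochastic integrals in S2 and S3 are square integrable and have mean zero.

**Lemma 1.** *Put $t_k=t\wedge T_k$ and $\rho_t=Y_1(t_1)+Y_2(t_2)+|t_2-t_1-u|^{1/2}$. For admissible $c$, uniformly in $u\in\mathbb R$,*

$$\int|c(X_t)|\,(1+\rho_t/r)^{-4}\,d\mathsf m=O(r^{4-}).$$

*Proof.* Let $E_k(s)$ be the event that $T_k\ge s$ and that $Y_k(t)\le r$ at some nonnegative time $t\in[s,s+2r^2]$. We first show that, uniformly in $s_1$ and $s_2$,

$$\mathbb P\big(E_1(s_1)\cap E_2(s_2)\big)=O(r^{4-}). \tag{S1.2}$$

Fix a small $\epsilon>0$ and put $\ell=r^\epsilon$. We may assume $2r^2\le\ell$, $r\le d$ and $s_1\le s_2$.

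If $s_1<\ell$, then $Y_1$ must move a distance $d$ within time $2\ell$. By the Burkholder–Davis–Gundy inequality, this has probability $O(\ell^p)$ for every $p$.

Otherwise, let $v_k(t)=\sigma_k^{-1}b_k(X_t)$ on $[s_k-\ell,s_k+2r^2]$, and let $v_k=0$ elsewhere. Remove these drifts by a Girsanov transformation, stopped if $\int(|v_1|^2+|v_2|^2)dt$ reaches 1. Stopping has probability $O(\ell^p)$ for every $p$. Call the new measure $\mathbb Q$ and its Brownian motions $\tilde B_k$. The density and its inverse have bounded moments of every order.

Let $E_k'$ be the event that the path

$$z_k(s_k-\ell)+\sigma_k\big(\tilde B_k(t)-\tilde B_k(s_k-\ell)\big)$$

stays in the disc of radius $\theta_k$ during $[s_k-\ell,s_k)$, and has modulus at least $\theta_k-\sigma_kr$ at some time in $[s_k,s_k+2r^2]$. Unless stopping occurs, $E_k(s_k)$ implies $E_k'$.

Consider Brownian motion killed on leaving the disc, and a point at distance $y$ from the boundary. By symmetry of the heat kernel and the Chapman–Kolmogorov equation, its density at that point at time $\ell$ is at most $C\ell^{-1}$ times the probability of surviving from that point for time $\ell/2$. Comparison with a half-plane bounds this density by $C\ell^{-3/2}y$. Hence

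$$\mathbb Q(E_k'\mid\mathcal F_{s_k-\ell})\le C\ell^{-3/2}\int_0^\infty y\,e^{-y^2/(Cr^2)}dy\le Cr^2\ell^{-3/2}.$$

Given $\mathcal F_{s_2-\ell}$, the events $E_1'$ and $E_2'$ depend on the future increments of different Brownian motions. They are therefore conditionally independent, and $\mathbb Q(E_1'\cap E_2')\le Cr^4\ell^{-3}$. Hölder's inequality gives $\mathbb P(E_1'\cap E_2')\le C(r^{4-3\epsilon})^{1-\epsilon}$. This proves Eq. S1.2.

If $\rho_t\le r$ and $t<T_2$, then $E_1(t-u-r^2)\cap E_2(t)$ occurs. If $\rho_t\le r$ and $t<T_1$, then $E_1(t)\cap E_2(t+u-r^2)$ occurs. We integrate Eq. S1.2 over $t\le r^{-\epsilon}$, and use H2 for larger $t$. This gives $\mathsf m(\rho\le r)=O(r^{4-})$.

Summing over the dyadic scales $2^jr$ proves the lemma for $c=1$. The general case follows from Hölder's inequality, since $c$ lies in every $L^p(\mathsf m)$. ∎

## S2. Expansion at the corner

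A *profile* is a locally Hölder function $\Theta$ on the open quadrant $\{y_1,y_2>0\}$. Put $[\Theta]_k=\sup_y(1+|y|)^k|\Theta(y)|$. For $c\in\mathcal A_{12}$ and $Y=(Y_1,Y_2)$, define

$$G(c,\Theta;r)=\mathbb E\int_0^{T_1\wedge T_2}c(X_t)\,\Theta(Y(t)/r)\,dt .$$

Lemma 1 with $u=0$ gives

$$|G(c,\Theta;r)|\le[\Theta]_4\,O(r^{4-}). \tag{S2.1}$$

We identify $y$ with $y_1+iy_2$. Double integrals are over the quadrant.

**Lemma 2.** *Let $k\ge4$ be an integer. Suppose that $[\Theta]_{k+3}<\infty$, and that $\iint\operatorname{Im}(y^{2j})\,\Theta=0$ whenever $2\le2j<k$. Then there is a profile $\Phi$, whose first derivatives are also profiles, such that $[\Phi]_k+[\nabla\Phi]_k\le C[\Theta]_{k+3}$ and*

$$G(c,\Theta;r)=-r\sum_{i=1}^2G(\mathcal B_ic,\partial_i\Phi;r)-r^2G(\mathcal Lc,\Phi;r). \tag{S2.2}$$

*Proof.* Extend $\Theta$ to be odd in each coordinate, and put

$$\Phi(y)=\frac1\pi\int_{\mathbb R^2}\log|y-y'|\,\Theta(y')\,dy' .$$

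This function is $C^1$ on the plane and vanishes on both axes. In the open quadrant it is $C^2$ and satisfies $\frac12(\partial_1^2+\partial_2^2)\Phi=\Theta$. The bounds on $\Phi$ and $\nabla\Phi$ are immediate for $|y|\le2$.

The extension of $\Theta$ integrates to zero against every harmonic polynomial of degree below $k$. For $\operatorname{Im}y^{2j}$ this is the hypothesis. For the other real and imaginary parts of powers of $y$ it follows by parity. For $|y|\ge2$ we may therefore replace the kernel by

$$\log|1-w|+\operatorname{Re}\sum_{j=1}^{k-1}\frac{w^j}{j},\qquad w=y'/y .$$

This kernel and its gradient in $y$ are bounded by $C|w|^k(1+|1-w|^{-1})$. Integration against $(1+|y'|)^{-k-3}$ gives $C|y|^{-k}$, as required.

Now apply Itô's formula to $r^2\Phi(Y/r)c(X)$. Its drift is

$$c\,\Theta+r\sum_i\partial_i\Phi\;\mathcal B_ic+r^2\Phi\,\mathcal Lc .$$

The process vanishes at time $0$ and at time $T_1\wedge T_2$. We stop it when $\min(Y_1,Y_2)$ reaches a small positive level, take expectations, and let that level tend to zero. Dominated convergence gives Eq. S2.2. ∎

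**Lemma 3.** *There is a linear functional $\nu$ on $\mathcal A_{12}$, with $|\nu(c)|\le C$, such that*

$$G(c,\Theta;r)=4r^4\,\nu(c)\iint y_1y_2\,\Theta+[\Theta]_7\,O(r^{5-}). \tag{S2.3}$$

*If $|c|$ is bounded by a multiple of $|Y|$, then $\nu(c)=0$.*

*Proof.* If $\iint y_1y_2\Theta=0$, the estimate follows from Lemma 2 with $k=4$ and Eq. S2.1.

Let $\Theta_0=e^{-y_1-y_2}$, so that $\iint y_1y_2\Theta_0=1$. For $1\le s\le2$, the case just proved applies to $s^4\Theta_0(s\,\cdot)-\Theta_0$. It shows that $r^{-4}G(c,\Theta_0;r)$ changes by $O(r^{1-})$ when $r$ is replaced by $r/s$. Summing over scales, this quantity converges at rate $O(r^{1-})$ to a bounded limit, which we call $4\nu(c)$.

For general $\Theta$, subtract the appropriate multiple of $\Theta_0$. The last assertion holds because Lemma 1 then makes $G(c,\Theta_0;r)$ of order $r^{5-}$. ∎

**Lemma 4.** *For each integer $J\ge6$ there are finitely many real numbers $\pi_0,\pi_1,\dots$, depending only on $J$, with the following property. Suppose that*

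$$g(r)=\sum r^w\,G(c,\Theta;r)+O(r^J), \tag{S2.4}$$

*where the sum is over finitely many triples $(w,c,\Theta)$, with $w\ge0$ an integer, $c\in\mathcal A_{12}$ and every $[\Theta]_k$ finite. Then*

$$r^{-4}\sum_l\pi_l\,g(2^{-l}r)=\lim_{s\to0}s^{-4}g(s)+O(r^{J-5}).$$

*Proof.* Let $(Hg)(r)=g(r/2)$. We construct polynomials $\Pi_J$ and integers $k_J$ such that $\Pi_J(H)G(c,\Theta;\cdot)=O(r^{J-})$ whenever $[\Theta]_{k_J}<\infty$. By Eq. S2.1, we can start with $\Pi_4=1$ and $k_4=4$.

Given $\Pi_J$, put

$$\Lambda(H)=\prod_{2\le2j<k_J}(H-2^{-2j-2}).$$

Applying $H$ to $G$ replaces $\Theta$ by $\Theta(2\,\cdot)$. This multiplies $\iint\operatorname{Im}(y^{2j})\Theta$ by $2^{-2j-2}$. Thus $\Lambda(H)G(c,\Theta;\cdot)=G(c,\Theta';\cdot)$, where $\Theta'$ satisfies the moment conditions of Lemma 2 with $k=k_J$. We also have the identity $\Pi_J(2^wH)(r^wG)=r^w\Pi_J(H)G$. By Eq. S2.2, we may therefore take

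$$\Pi_{J+1}(H)=\Lambda(H)\,\Pi_J(2H)\,\Pi_J(4H),\qquad k_{J+1}=k_J+3 .$$

By induction, for $J\ge5$ all roots of $\Pi_J$ lie in $(0,2^{-4}]$, and $2^{-4}$ is a simple root.

The same is true of $\prod_{w=0}^{J-1}\Pi_J(2^wH)$, and this operator maps $g$ to $O(r^{J-})$. Write it as a constant multiple of $(H-2^{-4})\sum_l\pi_lH^l$, normalized so that $\sum_l\pi_l16^{-l}=1$.

The function $\tilde g(r)=r^{-4}\sum_l\pi_lg(2^{-l}r)$ then satisfies $\tilde g(r/2)-\tilde g(r)=O(r^{J-5})$. It has the same limit at zero as $r^{-4}g(r)$, and that limit exists by Lemma 3. Summing over scales completes the proof. ∎

## S3. From the corner to the onset lag

We now prove Eqs. R1.3, R1.4 and R2.1. Fix $\eta\in C_c^\infty((-d,d))$ with $\eta(0)=1$. For a trigonometric polynomial $\chi$, put

$$\chi^*=\chi(\varphi_1-\varphi_2)\,\eta(Y_1)\,\eta(Y_2)\in\mathcal A_{12},\qquad \nu(\chi)=\nu(\chi^*).$$

By linearity we may take $\chi(\Delta)=e^{ij\Delta}$ with $j$ an integer. Then $\chi^*=\chi_1\chi_2$, where $\chi_1=e^{ij\varphi_1}\eta(Y_1)$ and $\chi_2=e^{-ij\varphi_2}\eta(Y_2)$. Each $\chi_k$ depends on $z_k$ alone.

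**Approximate martingales.** For each $k$ we define polynomials $p_w(v)$ with coefficients in $\mathcal A_k$. Put $p_{-1}=0$ and $p_0=\chi_k$. For $w\ge1$, let

$$\tfrac12p_w''-p_w'=-\mathcal B_k(p_{w-1}'-p_{w-1})-\mathcal Lp_{w-2},\qquad p_w(0)=0 .$$

Primes denote derivatives in $v$, while $\mathcal B_k$ and $\mathcal L$ act on the coefficients. The operator on the left maps the polynomials vanishing at zero bijectively onto all polynomials, so the recursion has a unique solution. In particular, $p_1=-v\,\mathcal B_k\chi_k$.

Fix $J\ge5$. For $\lambda_k=l_k/r$ with $\operatorname{Re}l_k>0$, put

$$u_k=e^{-\lambda_kY_k}\sum_{w=0}^J\lambda_k^{-w}p_w(\lambda_kY_k),\qquad U_k(t)=e^{-\lambda_k^2t_k/2}\,u_k(X_{t_k}).$$

Then $U_k(0)=0$, and $u_k=\chi_k$ at the threshold. By Eq. S1.1 and the recursion,

$$(\mathcal L-\tfrac12\lambda_k^2)u_k=e^{-\lambda_kY_k}\Big[\lambda_k^{1-J}\big(\mathcal B_k(p_J'-p_J)+\mathcal Lp_{J-1}\big)+\lambda_k^{-J}\mathcal Lp_J\Big], \tag{S3.1}$$

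with the polynomials evaluated at $\lambda_kY_k$. The drift of $U_1U_2$ is

$$\sum_{k=1}^21_{t<T_k}\,U_{3-k}\,e^{-\lambda_k^2t/2}(\mathcal L-\tfrac12\lambda_k^2)u_k\;+\;1_{t<T_1\wedge T_2}\,e^{-(\lambda_1^2+\lambda_2^2)t/2}\,\Gamma(u_1,u_2). \tag{S3.2}$$

**The cross term.** Since $\Gamma(Y_1,Y_2)=0$,

$$\Gamma\big(g_1(Y_1)c_1,\,g_2(Y_2)c_2\big)=g_1'g_2\,c_1\nabla_1c_2+g_1g_2'\,c_2\nabla_2c_1+g_1g_2\,\Gamma(c_1,c_2).$$

In the variables $y=Y/r$, the function $\Gamma(u_1,u_2)$ is thus a finite sum of terms $r^wc\,e^{-l_1y_1-l_2y_2}$, each multiplied by a monomial in $y_1,y_2,l_1^{\pm1},l_2^{\pm1}$. The coefficients $c$ lie in $\mathcal A_{12}$.

The terms formed from the two $p_0$ vanish, because $\chi_1$ and $\chi_2$ depend on different columns. Hence only $w\ge0$ occurs. The terms with $w=0$ pair one $p_0$ with one $p_1$. Since $\nabla_2\chi_2$ depends on $z_2$ alone, we have $\nabla_1\mathcal B_2\chi_2=\chi_2\nabla_1\mathcal LY_2$, and likewise with the indices exchanged. These terms therefore sum to

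$$\chi^*\,e^{-l_1y_1-l_2y_2}\,(a_{21}\,l_1y_2+a_{12}\,l_2y_1),\qquad a_{21}=\nabla_1\mathcal LY_2,\quad a_{12}=\nabla_2\mathcal LY_1. \tag{S3.3}$$

On the support of $\chi^*$ we have $\nabla_k=-\sigma_k\partial_{R_k}$ and

$$\mathcal LY_k=-\sigma_k^{-1}\operatorname{Re}(e^{-i\varphi_k}b_k)-\frac{\sigma_k}{2R_k}.$$

Eq. M2.1 then gives

$$a_{21}=\tilde h_{21}\operatorname{Re}\big[A'(R_1)e^{i(\varphi_1-\varphi_2)}\big],\qquad a_{12}=\tilde h_{12}\operatorname{Re}\big[A'(R_2)e^{i(\varphi_2-\varphi_1)}\big].$$

The unknown functions $e_0,e_1,e_2$ have dropped out. The function $\chi^*(a_{21}-a_{12})-(\chi\kappa)^*$ is smooth and compactly supported in $(z_1,z_2)$, and it vanishes at $Y=0$. Lemma 3 gives

$$\nu(\chi\kappa)=\nu\big(\chi^*(a_{21}-a_{12})\big)=O(1). \tag{S3.4}$$

**Wavelets.** Take $l_1=\sqrt{2i\omega}$ with positive real part, and $l_2=\bar l_1$. Then $l_1^2=-l_2^2=2i\omega$ and $l_1l_2=2|\omega|$. The final value of $U_1U_2$ is $\chi(\Delta)e^{i\omega D/r^2}$.

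We take expectations in Itô's formula and integrate against $\hat\phi(\omega)e^{-i\omega u/r^2}d\omega$. Every term of Eq. S3.2 then contains a factor of the form

$$\int\hat\phi(\omega)\,\mu(\omega)\,e^{i\omega s}\,e^{-l_1y_1-l_2y_2}\,y_1^{j_1}y_2^{j_2}\,d\omega,\qquad s=\frac{t_2-t_1-u}{r^2},\quad y_k=\frac{Y_k(t_k)}r,$$

where $\mu$ is smooth away from zero. On the support of $\hat\phi$, $\operatorname{Re}l_k$ is bounded below. Integration by parts therefore shows that this factor decays faster than any power of $|s|+y_1+y_2$.

By Eq. S3.1, each term of the first sum in Eq. S3.2 carries at least $J-1$ powers of $r$. Its coefficient is admissible, apart from a frozen factor of modulus one after the first onset. By Lemma 1, these terms contribute $O(r^{J+3-})$. The cross term gives

$$\mathbb E\Big[\chi(\Delta)\,\phi\Big(\frac{D-u}{r^2}\Big)\Big]=\sum r^w\,G(c,\Theta_{u/r^2};r)+O(r^J). \tag{S3.5}$$

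This is a finite sum with $w\ge0$, and every $[\Theta_s]_k$ is bounded uniformly in $s$.

The terms with $w\ge1$ are $O(r^{5-})$ by Eq. S2.1. To the terms of Eq. S3.3 we apply Lemma 3, using

$$4\iint y_1y_2\,l_1y_2\,e^{-l_1y_1-l_2y_2}=\frac8{l_1l_2^3}=\frac{2i}{\omega|\omega|},$$

$$4\iint y_1y_2\,l_2y_1\,e^{-l_1y_1-l_2y_2}=\frac8{l_1^3l_2}=-\frac{2i}{\omega|\omega|}.$$

By Eq. S3.4, the left side of Eq. S3.5 equals

$$r^4\,\nu(\chi\kappa)\int\hat\phi(\omega)\,e^{-i\omega u/r^2}\frac{2i}{\omega|\omega|}\,d\omega+O(r^{5-}).$$

Away from $\omega=0$, the Fourier transform of $\log|v|$ is $-\pi/|\omega|$. Differentiating in $\omega$ gives $\int L(v)e^{i\omega v}dv=2i/(\omega|\omega|)$, in the sense of distributions. This proves Eq. R1.3.

**Exponentials.** Take $l_1=l_2=\sqrt2$ and consider

$$e^{2\min(t_1,t_2)/r^2}\,U_1U_2=e^{-|t_2-t_1|/r^2}\,u_1(X_{t_1})\,u_2(X_{t_2}).$$

Its final value is $\chi(\Delta)e^{-|D|/r^2}$. The residuals in Eq. S3.1 again contribute $O(r^{J+3-})$ by Lemma 1. The remaining drift is $2r^{-2}u_1u_2+\Gamma(u_1,u_2)$, and it acts only before $T_1\wedge T_2$. Therefore

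$$\tfrac12r^2\,\mathbb E\big[\chi(\Delta)e^{-|D|/r^2}\big]=G\big(\chi^*,e^{-\sqrt2(y_1+y_2)};r\big)+\sum_{w\ge1}r^wG(c,\Theta;r)+O(r^J), \tag{S3.6}$$

where the sum is finite and the profiles decay exponentially. By Lemma 3, the right side is $r^4\nu(\chi)+O(r^{5-})$. This proves Eq. R1.4.

Finally, Eq. S3.5 with $u=0$ and Eq. S3.6 both have the form S2.4. After division by $r^4$, their limits are $\nu(\chi\kappa)\int\phi L$ and $\nu(\chi)$. Lemma 4, with $J=2m+5$ and $\delta=r^2$, gives Eq. R2.1.

## S4. A lower bound for simultaneous onsets

Let $\chi=(\mathbf e\cdot\mathbf n)^2$ for a unit vector $\mathbf n$. We show that $\nu(\chi)\ge1/C$, uniformly in $\mathbf n$.

Put $\ell=1/(90K^4)$ and $v_k=\sigma_k^{-1}b_k1_{t<T_k}$. By H3 and Jensen's inequality,

$$\mathbb E\exp\Big(45\int_0^\ell(|v_1|^2+|v_2|^2)\,dt\Big)\le2 .$$

The Girsanov density $\mathcal E$ that removes these drifts on $[0,\ell]$ therefore defines a probability $\mathbb Q$. The Cauchy–Schwarz inequality gives $\mathbb E\mathcal E^5\le\sqrt2$.

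Under $\mathbb Q$, and given $X_0$, the two columns are independent Brownian motions until they exit their discs or time $\ell$ is reached. For each of them, the joint density of exit time and exit angle is a multiple of the normal derivative of the Dirichlet heat kernel. This is continuous, and positive by Hopf's lemma. It is thus bounded below for times in $[\ell/2,\ell]$, uniformly over the compact range of parameters and starting points in H2.

The variable $W=\chi(\Delta)e^{-|D|/r^2}1_{T_1\vee T_2\le\ell}$ lies in $[0,1]$, and it follows that $\mathbb E_{\mathbb Q}W\ge r^2/C$. Hölder's inequality gives $\mathbb E_{\mathbb Q}W\le C(\mathbb EW)^{4/5}$, so $\mathbb EW\ge r^{5/2}/C$. Comparison with Eq. R1.4 yields

$$2\nu(\chi)\ge r^{1/2}/C-Cr^{3/4}.$$

A sufficiently small fixed $r$ gives the required bound.

## S5. Early onsets from rest

We prove Eq. R5.1. Write $T=T_i$ and $\sigma=\sigma_i$, and let $b_i$ be the bounded drift of $z_i$. Let $\mathbb Q$ be the law of the network with this drift deleted. On $\mathcal F_T$ we have $d\mathbb P/d\mathbb Q=e^{\Xi}$, where

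$$\Xi=\sigma^{-2}\int_0^Tb_i\cdot dz_i-\tfrac12\sigma^{-2}\int_0^T|b_i|^2dt .$$

Under $\mathbb Q$, the process $e^{-\lambda^2t/2}I_0(\lambda|z_i|/\sigma)$, stopped at $T$, is a bounded martingale starting at 1. It defines a probability $\mathbb Q_\lambda$. The expression under the limit in Eq. R5.1 equals $\mathbb E_{\mathbb Q_\lambda}e^\Xi$.

Under $\mathbb Q_\lambda$, the column $z_i$ has a radial drift of size at most $\sigma\lambda$, and the other equations are unchanged. For each fixed $s>0$,

$$\mathbb E_{\mathbb Q_\lambda}e^{s\lambda T}=\frac{I_0(\lambda\theta/\sigma)}{I_0\big(\sqrt{\lambda^2-2s\lambda}\;\theta/\sigma\big)}\longrightarrow e^{s\theta/\sigma}.$$

Thus each exponential moment of $\lambda T$ stays bounded, and $T\to0$ in probability. The variable $\Xi$ is at most $C\lambda T$ plus a martingale with quadratic variation at most $CT$. Hence $e^\Xi$ is bounded in $L^2(\mathbb Q_\lambda)$ for large $\lambda$. It remains to find the limit of $\Xi$ in probability.

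The second integral in $\Xi$ is $O(T)$. In the first, we split $b_i$ into three parts.

1. For $j\ne i$ we have $\sup_{t\le T}|F(z_j)|\to0$, because $z_j(0)=0$ and $F(0)=0$. Since $\lambda T$ is bounded in probability, these terms contribute $o(1)$.
2. The $A_S$ part of $F(z_i)$ is perpendicular to the radial drift. It contributes only a martingale with quadratic variation $O(T)$.
3. The $A_P$ part of $F(z_i)$ is the gradient of the smooth function $\int_0^{|z_i|}A_P$. By Itô's formula, it contributes $h_{ii}\sigma^{-2}\int_0^\theta A_P+O(T)$.

Hence $\Xi\to h_{ii}\sigma^{-2}\int_0^\theta A_P$ in probability, which proves Eq. R5.1.
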